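\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}

\newcommand{\eqs}{\stackrel{{\rm sgn}}{=}}
\newcommand{\Fbar}{\overline{F}}
\newcommand{\rh}{\widetilde{h}}
\newcommand{\leqst}{\leq_{st}}
\newcommand{\leqhr}{\leq_{hr}}
\newcommand{\leqrh}{\leq_{rh}}
\newcommand{\leqlr}{\leq_{lr}}
\newcommand{\leqc}{\leq_{c}}
\newcommand{\IHR}{{\rm IHR}}
\newcommand{\DHR}{{\rm DHR}}
\newcommand{\IOR}{{\rm IOR}}
\newcommand{\DOR}{{\rm DOR}}
\DeclareMathOperator{\sgn}{sgn}

\title{Necessary and sufficient conditions for stochastic orders in the distorted proportional odds model and the enlarged log-logistic family}
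\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Arab, Hadjikyriakou and Oliveira introduced the distorted odds-Marshall-Olkin model and the enlarged log-logistic family, and gave sufficient conditions for two enlarged log-logistic distributions to be comparable in the usual stochastic and hazard rate orders. We replace these by necessary and sufficient conditions, valid for all values of the six parameters, and we also characterise the reversed hazard rate and likelihood ratio orders. The same four problems are solved for the distorted model with a common baseline whose density is positive on an interval and null elsewhere. Each comparison is decided at a single point, which may be an endpoint of the support. For the hazard rate and likelihood ratio orders the conditions are in closed form. For the other two orders they involve, in part of the parameter space, the unique root of an explicit equation, and we show that the threshold for the usual stochastic order need not be expressible by radicals. We also characterise the dispersive, star and convex transform orders in the enlarged log-logistic family, and the parameters for which the distorted model preserves monotone hazard rates.
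\end{abstract}

\noindent\textbf{Keywords:} Stochastic order, Odds function, Log-logistic, Distortion, Schwarzian derivative

\noindent\textbf{MSC Classification:} 60E15, 60E05, 62E10

\section{Introduction}

Parameters are added to a lifetime distribution in order to control its skewness, its tails or its hazard rate. To interpret them, one needs to know which changes of the parameters make the lifetime larger, and in what sense. In the proportional odds model of \cite{MO1997}, whose ordering properties are studied in \cite{KG2001}, the answer is simple, as the only parameter orders the distributions in likelihood ratio. When several shape parameters vary together, densities and hazard rates may cross more than once, and the question becomes harder.

\cite{AHO2025} proposed the \emph{distorted odds-Marshall-Olkin} (d-oMO) model, in which the baseline odds $t$ are replaced by $\beta((\alpha+t)^\theta-\alpha^\theta)$. It contains the proportional odds, proportional log-odds and proportional hazards models. The same transformation gives the quantiles of the \emph{enlarged log-logistic} (ELL) distributions $K_{\alpha,\beta,\theta}$, which include the log-logistic and Pareto laws. The central comparison results of that paper are its Theorems~5.3 and~5.7 (we use the statements and numbering of the arXiv version), which give sufficient conditions for the usual stochastic and hazard rate orders within the ELL family. The second one states that $K_{\alpha_1,\beta_1,\theta_1}\leqhr K_{\alpha_2,\beta_2,\theta_2}$ whenever $\alpha_1,\alpha_2>0$ and
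\begin{gather}
\theta_1<\theta_2,\qquad \beta_1\theta_1\alpha_1^{\theta_1-1}\leq\beta_2\theta_2\alpha_2^{\theta_2-1},\label{eq:old1}\\
\beta_1\theta_1\alpha_1^{\theta_1}\leq\beta_2\theta_2\alpha_2^{\theta_2},\qquad
(1-\alpha_2)(\theta_2-1)\geq0,\qquad
\tfrac{(1-\alpha_1)(\theta_1-1)}{\alpha_1}\leq\tfrac{(1-\alpha_2)(\theta_2-1)}{\alpha_2}.\label{eq:old2}
\end{gather}
Separate sufficient conditions are given there for $\alpha_1=0$ and for $\theta_1=\theta_2$. The reversed hazard rate and likelihood ratio orders within the ELL family are not treated. In later work, \cite{AHO2026} compare systems of dependent components, with the submodel $\alpha=0$ among their applications.

The closest general results reduce a comparison to an inequality at the left endpoint of the support. \cite{Yu2009} does this when the likelihood ratio is log-concave, and \cite{YLP2023} and \cite{Der2026a} when it is unimodal or crosses the level one at most twice in a prescribed pattern. \cite{Der2026b} gives criteria along one-parameter paths. Endpoint tests do not settle the present problem. In Example~\ref{ex:four} below the likelihood ratio is infinite at the origin for every value of a parameter, while the four orders start to hold at four different values of that parameter.

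We give necessary and sufficient conditions for the usual stochastic, hazard rate, reversed hazard rate and likelihood ratio orders, with no restriction on the parameters. This is done for the d-oMO model with a common baseline, whose density is positive on an interval and null elsewhere (Theorem~\ref{thm:main}), and for the ELL family (Theorem~\ref{thm:ELL}). To our knowledge, no such characterisation was available for either family. The two problems turn out to be the same, because the ELL family is a reparametrisation of the d-oMO model with log-logistic baseline. For each order, we show that it is enough to check one point, possibly an endpoint. For the hazard rate and likelihood ratio orders an interior test point solves a linear equation, so the conditions are in closed form. For the other two orders it is the unique root of an explicit equation. As an instance of the gain, when $\theta_1\leq1\leq\theta_2$ all three conditions in \eqref{eq:old2} may be dropped.

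Section~\ref{sec:prelim} fixes the notation and relates the two families. Section~\ref{sec:odds} contains the differential identities on which the proofs rest. In Section~\ref{sec:domo} we characterise the four orders in the d-oMO model, and then the comparisons with the baseline and the preservation of monotone hazard rates. Section~\ref{sec:ELL} is devoted to the ELL family, including its dispersive and transform orders.

\section{Preliminaries and basic definitions}
\label{sec:prelim}

Throughout the paper, every distribution function $F$, and in particular every baseline, has a density $f$ that is positive on an open interval and null outside it. Functions associated with $F$ are considered on that interval. We write $\Fbar=1-F$, $h_F=f/\Fbar$ for the hazard rate, $\rh_F=f/F$ for the reversed hazard rate and $\Lambda_F=F/\Fbar$ for the odds function. The standard log-logistic distribution $\mathcal L$ has $\Lambda_{\mathcal L}(t)=t$, for $t>0$. The words increasing and decreasing are used in the weak sense, and $a\eqs b$ means that $a$ and $b$ have the same sign.

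We write $F\in\IHR$ ($F\in\DHR$) if $h_F$ is increasing (decreasing), and $F\in\IOR$ ($F\in\DOR$) if $\Lambda_F$ is convex (concave). See \cite{LAO2022} for the IOR class.

\begin{definition}
Let $F_1$ and $F_2$ have the same support. We write
\begin{enumerate}
\item $F_1\leqst F_2$ if $\Fbar_1\leq\Fbar_2$, that is, $\Lambda_{F_1}\geq\Lambda_{F_2}$;
\item $F_1\leqhr F_2$ if $h_{F_1}\geq h_{F_2}$;
\item $F_1\leqrh F_2$ if $\rh_{F_1}\leq\rh_{F_2}$;
\item $F_1\leqlr F_2$ if $f_2/f_1$ is increasing.
\end{enumerate}
\end{definition}

These are the conventions of \cite{SS2007}. By Theorems~1.B.1, 1.B.42 and 1.C.1 there, $\leqlr$ implies both $\leqhr$ and $\leqrh$, and each of these implies $\leqst$.

\begin{definition}
Given $F_1$ and $F_2$, let $\psi=F_2^{-1}\circ F_1$. We write $F_1\leqc F_2$ (convex transform order) if $\psi$ is convex, and $F_1\leq_{disp}F_2$ (dispersive order) if $\psi(x)-x$ is increasing. For distributions on $(0,\infty)$, we write $F_1\leq_\star F_2$ (star order) if $\psi(x)/x$ is increasing.
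\end{definition}

For $\alpha\geq0$ and $\beta,\theta>0$, consider the increasing bijection of $(0,\infty)$
\[
\varphi_{\alpha,\beta,\theta}(t)=\beta\left((\alpha+t)^\theta-\alpha^\theta\right).
\]

\begin{definition}[\cite{AHO2025}]
The d-oMO distribution $G_{\alpha,\beta,\theta}$ with baseline $F$ has odds function $\varphi_{\alpha,\beta,\theta}\circ\Lambda_F$. The ELL distribution $K_{\alpha,\beta,\theta}$ has odds function $\varphi_{\alpha,\beta,\theta}^{-1}$, that is,
\[
K_{\alpha,\beta,\theta}(x)=1-\frac{1}{\left(x/\beta+\alpha^\theta\right)^{1/\theta}+1-\alpha},\qquad x>0.
\]
\end{definition}

Let $H_{\alpha,\beta,\theta}$ be the d-oMO distribution with baseline $\mathcal L$, whose odds function is $\varphi_{\alpha,\beta,\theta}$. The next result reduces both families to this one. Its first part is an instance of the known fact that comparisons between distortions of one distribution do not depend on that distribution \citep{NASS2013}.

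\begin{proposition}\label{prop:dual}\
\begin{enumerate}
\item For any baseline $F$ and any of the orders $\leqst$, $\leqhr$, $\leqrh$, $\leqlr$, the distribution $G_{\alpha_1,\beta_1,\theta_1}$ is smaller than $G_{\alpha_2,\beta_2,\theta_2}$ if and only if $H_{\alpha_1,\beta_1,\theta_1}$ is smaller than $H_{\alpha_2,\beta_2,\theta_2}$.
\item We have $K_{\alpha,\beta,\theta}=H_{\alpha^*,\beta^*,\theta^*}$, where the dual parameters are
\begin{equation}\label{eq:dual}
(\alpha^*,\beta^*,\theta^*)=\left(\beta\alpha^\theta,\ \beta^{-1/\theta},\ 1/\theta\right).
\end{equation}
\end{enumerate}
\end{proposition}
\begin{proof}
We have $G_{\alpha,\beta,\theta}=H_{\alpha,\beta,\theta}\circ\Lambda_F$, with density $H_{\alpha,\beta,\theta}'(\Lambda_F)f/\Fbar^2$. So the ratios of the survival functions, hazard rates, reversed hazard rates and densities of two d-oMO distributions are the corresponding ratios for the baseline $\mathcal L$, composed with $\Lambda_F$. As $\Lambda_F$ is an increasing bijection onto $(0,\infty)$, part 1 follows. For part 2, note that
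\[
\varphi_{\alpha,\beta,\theta}^{-1}(x)=\left(x/\beta+\alpha^\theta\right)^{1/\theta}-\alpha
=\beta^{-1/\theta}\left((\beta\alpha^\theta+x)^{1/\theta}-(\beta\alpha^\theta)^{1/\theta}\right).\qedhere
\]
\end{proof}

\section{Comparisons through the odds function}
\label{sec:odds}

In this section, $H_1$ and $H_2$ are any two distributions on $(0,\infty)$ whose odds functions $\varphi_1$ and $\varphi_2$ are of class $C^3$, with $\varphi_i'>0$. Define
\[
\rho_i=\frac{\varphi_i'}{\varphi_i},\qquad p_i=\frac{\varphi_i''}{\varphi_i'},\qquad z_i=2\rho_i-p_i,\qquad q_i=\frac{p_i^2}{2}-p_i',
\]
so that $-q_i$ is the Schwarzian derivative of $\varphi_i$. None of these four functions changes when $\varphi_i$ is multiplied by a constant. The hazard rate, the reversed hazard rate and the function $\eta_i=-H_i''/H_i'$ of \cite{Gla1980} are
\[
h_i=\frac{\varphi_i'}{1+\varphi_i},\qquad \rh_i=\frac{\varphi_i'}{\varphi_i(1+\varphi_i)},\qquad \eta_i=2h_i-p_i.
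\]
The relations $H_1\leqst H_2$, $H_1\leqhr H_2$, $H_1\leqrh H_2$ and $H_1\leqlr H_2$ are equivalent, respectively, to the nonnegativity on $(0,\infty)$ of
\begin{equation}\label{eq:SNRW}
S=\log\frac{\varphi_1}{\varphi_2},\quad
N=\varphi_1'\left(\frac1{h_2}-\frac1{h_1}\right),\quad
R=\frac{\varphi_1'}{\varphi_1^2}\left(\frac1{\rh_1}-\frac1{\rh_2}\right),\quad
W=\frac{\eta_1-\eta_2}{\sqrt{H_1'H_2'}}.
\end{equation}
The weights are chosen so that the derivatives have simple signs. The function $N$ is the auxiliary function of the l'Hospital rules for monotonicity \citep{Pin2006,Yang2014} for the ratio $(1+\varphi_1)/(1+\varphi_2)$, and $R$ is its analogue for the reciprocal odds. Differences of reciprocal rates are also used by \cite{San2026}. The function $W$ is a multiple of the Wronskian in Sturm's comparison argument, whose link with the Schwarzian derivative is classical (see \citealp{OT1995}). We also need
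\[
M=\varphi_1'\left(\frac1{\rho_2}-\frac1{\rho_1}\right),\qquad
Z=v\,(z_1-z_2),\quad\text{where } v=\frac{\varphi_1\varphi_2}{\sqrt{\varphi_1'\varphi_2'}}.
\]

\begin{lemma}\label{lem:signs}
On $(0,\infty)$ we have
\[
S'\eqs M\eqs\rho_1-\rho_2,\qquad N'\eqs M'\eqs p_1-p_2,
\]
\[
R'\eqs Z\eqs z_1-z_2,\qquad W'\eqs Z'\eqs q_1-q_2.
\]
\end{lemma}
\begin{proof}
Dropping the index, direct differentiation gives
\[
\left(\frac1h\right)'=1-\frac ph,\qquad
\left(\frac1\rho\right)'=1-\frac p\rho,\qquad
\left(\frac1{\rh}\right)'=1+2\varphi-\frac{p}{\rh}=\frac{z}{\rh}-1.
\]
The first two identities say that $h'=ph-h^2$ and $\rho'=p\rho-\rho^2$, whence
\[
\eta'=q-\eta^2/2,\qquad z'=q-z^2/2.
\]
The weights $\varphi_1'$, $\varphi_1'/\varphi_1^2$, $(H_1'H_2')^{-1/2}$ and $v$ have logarithmic derivatives $p_1$, $-z_1$, $(\eta_1+\eta_2)/2$ and $(z_1+z_2)/2$, respectively. Therefore
\[
S'=\rho_1-\rho_2,\qquad N'=\frac{\varphi_1'}{h_2}(p_1-p_2),\qquad M'=\frac{\varphi_1'}{\rho_2}(p_1-p_2),
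\]
\[
R'=\frac{\varphi_1'}{\varphi_1^2\,\rh_2}(z_1-z_2),\qquad W'=\frac{q_1-q_2}{\sqrt{H_1'H_2'}},\qquad Z'=v\,(q_1-q_2).
\]
The signs of $M$ and $Z$ are read from their definitions.
\end{proof}

We say that a function \emph{crosses upwards at} $t_0>0$ if it is negative on $(0,t_0)$ and positive on $(t_0,\infty)$.

\begin{proposition}\label{prop:onepoint}\
\begin{enumerate}
\item If $\rho_1-\rho_2$ crosses upwards at $t_0$, then $H_1\leqst H_2$ if and only if $\varphi_1(t_0)\geq\varphi_2(t_0)$.
\item If $p_1-p_2$ crosses upwards at $t_0$, then $H_1\leqhr H_2$ if and only if $h_1(t_0)\geq h_2(t_0)$.
\item If $z_1-z_2$ crosses upwards at $t_0$, then $H_1\leqrh H_2$ if and only if $\rh_1(t_0)\leq\rh_2(t_0)$.
\item If $q_1-q_2$ crosses upwards at $t_0$, then $H_1\leqlr H_2$ if and only if $\eta_1(t_0)\geq\eta_2(t_0)$.
\end{enumerate}
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:signs}, the corresponding function in \eqref{eq:SNRW} attains its minimum at $t_0$.
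\end{proof}

\section{The distorted odds-Marshall-Olkin model}
\label{sec:domo}

From now on, $\varphi_i$, $G_i$, $H_i$ and $K_i$ have parameters $(\alpha_i,\beta_i,\theta_i)$, for $i=1,2$, and $G_1$ and $G_2$ have the same baseline. The index is omitted when there is only one set of parameters. Put
\[
s_i=t+\alpha_i,\qquad \kappa_i=\frac1{\beta_i}-\alpha_i^{\theta_i},\qquad \tau_i=\sgn(\theta_i-1)\sqrt{|\theta_i^2-1|},
\]
and note that $\tau_i$ is a strictly increasing function of $\theta_i$. The functions of Section~\ref{sec:odds} become
\begin{equation}\label{eq:explicit}
p_i=\frac{\theta_i-1}{s_i},\qquad q_i=\frac{\theta_i^2-1}{2s_i^2},\qquad
\rho_i=\frac{\theta_is_i^{\theta_i-1}}{s_i^{\theta_i}-\alpha_i^{\theta_i}},\qquad
h_i=\frac{\theta_is_i^{\theta_i-1}}{s_i^{\theta_i}+\kappa_i},
\end{equation}
with $z_i=2\rho_i-p_i$, $\eta_i=2h_i-p_i$ and $\rh_i=\rho_i-h_i$. At the origin we have
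\[
m_i:=\varphi_i'(0+)=H_i'(0+)=\beta_i\theta_i\alpha_i^{\theta_i-1},\qquad
n_i:=\eta_i(0+)=2m_i-\frac{\theta_i-1}{\alpha_i}.
\]
When $\alpha_i=0$, the pair of limits $(m_i,n_i)$ is $(+\infty,+\infty)$, $(\beta_i,2\beta_i)$ or $(0,-\infty)$, according as $\theta_i<1$, $\theta_i=1$ or $\theta_i>1$. The different cases are separated by the signs of
\[
A=\alpha_1(\theta_2-1)-\alpha_2(\theta_1-1),\qquad B=\alpha_1\tau_2-\alpha_2\tau_1.
\]

\subsection{Stochastic comparisons within the model}

We first locate the test points.

\begin{lemma}\label{lem:points}
For all values of the parameters, $M(0+)=Z(0+)=0$ and
\begin{equation}\label{eq:linear}
p_1(t)-p_2(t)\eqs(\theta_1-\theta_2)t-A,\qquad q_1(t)-q_2(t)\eqs(\tau_1-\tau_2)t-B.
\end{equation}
Moreover, when $\theta_1>\theta_2$ the following hold.
\begin{enumerate}
\item If $A>0$, then $p_1-p_2$ crosses upwards at $t_{hr}=A/(\theta_1-\theta_2)$, and $\rho_1-\rho_2$ has a unique positive zero $t_{st}$, at which it crosses upwards.
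\item If $B>0$, then $q_1-q_2$ crosses upwards at $t_{lr}=B/(\tau_1-\tau_2)$, and $z_1-z_2$ has a unique positive zero $t_{rh}$, at which it crosses upwards.
\end{enumerate}
None of these four points depends on $\beta_1$ or $\beta_2$.
\end{lemma}
\begin{proof}
Multiplying $p_1-p_2$ by $s_1s_2$ gives the first relation in \eqref{eq:linear}. Next, $2q_i=w_i|w_i|$ with $w_i=\tau_i/s_i$, and $w\mapsto w|w|$ is strictly increasing. Hence $q_1-q_2\eqs\tau_1s_2-\tau_2s_1$, which is the second relation.

Let $\nu_i=1$ if $\alpha_i>0$, and $\nu_i=\theta_i$ if $\alpha_i=0$. As $t\to0$ we have $\varphi_i\to0$, $t\rho_i\to\nu_i>0$ and $tz_i\to\nu_i+1$, so
\[
M=\varphi_1\left(\frac{\rho_1}{\rho_2}-1\right)\to0,\qquad
Z=\sqrt{\varphi_1\varphi_2}\,\frac{tz_1-tz_2}{\sqrt{(t\rho_1)(t\rho_2)}}\to0.
\]

Assume that $\theta_1>\theta_2$. The claims on $t_{hr}$ and $t_{lr}$ follow from \eqref{eq:linear}. As $t\to\infty$ we have $t\rho_i\to\theta_i$ and $tz_i\to\theta_i+1$, so $M$ and $Z$ are eventually positive. If $A>0$, Lemma~\ref{lem:signs} shows that $M$ decreases strictly from $0$ on $(0,t_{hr})$ and increases strictly afterwards. Thus $M$, which has the sign of $\rho_1-\rho_2$, has exactly one zero and crosses upwards there. If $B>0$, the same argument applies to $Z$, with $t_{lr}$ in place of $t_{hr}$. Finally, $p_i$, $q_i$, $\rho_i$ and $z_i$ do not involve $\beta_i$.
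\end{proof}

We can now describe all the comparable pairs.

\begin{theorem}\label{thm:main}
Let $G_1$ and $G_2$ be d-oMO distributions with the same baseline, and consider the relations $G_1\leqst G_2$, $G_1\leqhr G_2$, $G_1\leqrh G_2$ and $G_1\leqlr G_2$.
\begin{enumerate}
\item If $\theta_1<\theta_2$, none of them holds.
\item If $\alpha_1=\alpha_2=0$, each of them holds if and only if $\theta_1=\theta_2$ and $\beta_1\geq\beta_2$.
\item If $\theta_1\geq\theta_2$ and $\alpha_1+\alpha_2>0$, each of them holds if and only if the corresponding condition in the following table is satisfied.
\end{enumerate}
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\toprule
 & $G_1\leqst G_2$ & $G_1\leqhr G_2$\\
\midrule
$A\leq0$ & $m_1\geq m_2$ & $m_1\geq m_2$\\
$A>0$, $\theta_1>\theta_2$ & $\varphi_1(t_{st})\geq\varphi_2(t_{st})$ & $h_1(t_{hr})\geq h_2(t_{hr})$\\
$A>0$, $\theta_1=\theta_2$ & $\beta_1\geq\beta_2$ & $\theta_1<1$ and $\kappa_1\leq\kappa_2$\\
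\midrule
 & $G_1\leqrh G_2$ & $G_1\leqlr G_2$\\
\midrule
$B\leq0$ & $n_1\geq n_2$ & $n_1\geq n_2$\\
$B>0$, $\theta_1>\theta_2$ & $\rh_1(t_{rh})\leq\rh_2(t_{rh})$ & $\eta_1(t_{lr})\geq\eta_2(t_{lr})$\\
$B>0$, $\theta_1=\theta_2$ & $\beta_1\geq\beta_2$ & $\theta_1<1$ and $\kappa_1\leq\kappa_2$\\
\bottomrule
\end{tabular}
\end{center}
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:dual} we may compare $H_1$ and $H_2$. If $\theta_1<\theta_2$, then $\varphi_1/\varphi_2\to0$ at infinity, so $\leqst$ fails, and the stronger orders fail with it. If $\alpha_1=\alpha_2=0$, then $\varphi_1/\varphi_2=(\beta_1/\beta_2)t^{\theta_1-\theta_2}$, so $\leqst$ forces $\theta_1=\theta_2$ and $\beta_1\geq\beta_2$. Conversely, these two conditions give $\kappa_1\leq\kappa_2$ and $\eta_1-\eta_2=2(h_1-h_2)\geq0$, by \eqref{eq:explicit}, so $\leqlr$ holds. This proves parts 1 and 2.

For part 3, the two rows with $\theta_1>\theta_2$ follow from Proposition~\ref{prop:onepoint} and Lemma~\ref{lem:points}. We treat the other rows in turn. Since $\alpha_1+\alpha_2>0$, there is an index $i$ for which $0<m_i<\infty$ and $n_i$ is finite.
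\begin{description}
\item[Case $A\leq0$.]
By \eqref{eq:linear} and Lemma~\ref{lem:signs}, the function
\[
N=\frac{\varphi_1'}{\varphi_2'}(1+\varphi_2)-(1+\varphi_1)
\]
is increasing, and $N(0+)=m_1/m_2-1\in[-1,+\infty]$. If $m_1\geq m_2$, then $N\geq0$, so $\leqhr$ and $\leqst$ hold. If $m_1<m_2$, then $\varphi_1<\varphi_2$ near the origin, so both fail.

\item[Case $B\leq0$.]
Now $W$ is increasing. If $n_1>n_2$, then $W$ is positive near the origin, hence everywhere. If $n_1=n_2$, both are finite, so $m_1,m_2\in(0,\infty)$ and $W(0+)=0$. In either case $\leqlr$ holds, and so does $\leqrh$. If $n_1<n_2$, then $H_2'/H_1'$ is strictly decreasing on some interval $(0,\varepsilon)$. For $t$ in this interval,
\[
H_2(t)=\int_0^t\frac{H_2'(u)}{H_1'(u)}\,H_1'(u)\,du>\frac{H_2'(t)}{H_1'(t)}\,H_1(t),
\]
that is, $\rh_1(t)>\rh_2(t)$. Thus $\leqrh$ fails, and so does $\leqlr$.

\item[Case $\theta_1=\theta_2=\theta$, with $A>0$ or $B>0$.]
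Here $A$ and $B$ both have the sign of $(\theta-1)(\alpha_1-\alpha_2)$, so both are positive and $\theta\neq1$. By \eqref{eq:linear}, $p_1<p_2$ and $q_1<q_2$. By Lemma~\ref{lem:signs}, $N$, $M$, $W$ and $Z$ are decreasing. As $M(0+)=Z(0+)=0$, we get $M\leq0$ and $Z\leq0$, so $S$ and $R$ are decreasing too. Each order therefore holds if and only if the limit at infinity of its function in \eqref{eq:SNRW} is nonnegative. First,
\[
S\to\log\frac{\beta_1}{\beta_2},\qquad
R=\frac{1+\varphi_1}{\varphi_1}-\frac{\rho_1}{\rho_2}\,\frac{1+\varphi_2}{\varphi_1}\to1-\frac{\beta_2}{\beta_1},
\]
which settles $\leqst$ and $\leqrh$. Next, by \eqref{eq:explicit},
\[
N=\beta_1\left((\alpha_2-\alpha_1)s_1^{\theta-1}+\kappa_2(s_1/s_2)^{\theta-1}-\kappa_1\right).
\]
If $\theta>1$, then $\alpha_1>\alpha_2$ and $N\to-\infty$, so $\leqhr$ and $\leqlr$ fail. If $\theta<1$, then $N\to\beta_1(\kappa_2-\kappa_1)$. In this case $1/s_i=1/t+o(t^{-1-\theta})$, so
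\[
\eta_i(t)=\frac{\theta+1}{t}-\frac{2\theta\kappa_i}{t^{1+\theta}}+o(t^{-1-\theta}),\qquad
H_i'(t)\sim\frac{\theta}{\beta_i\,t^{1+\theta}}.
\]
Hence $W\to2\sqrt{\beta_1\beta_2}\,(\kappa_2-\kappa_1)$, and both $\leqhr$ and $\leqlr$ are equivalent to $\kappa_1\leq\kappa_2$.\qedhere
\end{description}
\end{proof}

\begin{remark}
The conditions for $\leqhr$ and $\leqlr$ require no root finding. At the interior test points they are obtained by substituting in \eqref{eq:explicit}
\[
t_{hr}+\alpha_i=(\theta_i-1)\,\frac{\alpha_1-\alpha_2}{\theta_1-\theta_2},\qquad
t_{lr}+\alpha_i=\tau_i\,\frac{\alpha_1-\alpha_2}{\tau_1-\tau_2}.
\]
\end{remark}

The four orders are all different within the model, as shown next.

\begin{example}\label{ex:four}
Take $G_1=G_{1,\beta,3}$ and $G_2=G_{0,1,2}$, so that $A=1$ and $B=\sqrt3$. The equations $\rho_1=\rho_2$ and $z_1=z_2$ reduce to $t^2=3$ and $t^3-6t-3=0$. Thus $t_{st}=\sqrt3$, $t_{rh}\approx2.669$, $t_{hr}=1$ and $t_{lr}=(3+2\sqrt6)/5$. By Theorem~\ref{thm:main}, $G_1$ is smaller than $G_2$ in each order exactly when $\beta$ is at least
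\[
\beta_{st}=\frac1{3+2\sqrt3}\approx0.155,\qquad \beta_{rh}\approx0.166,\qquad \beta_{hr}=\frac15,\qquad \beta_{lr}\approx0.232,
\]
respectively. Note that $H_1'/H_2'\to+\infty$ at the origin for every $\beta>0$.
\end{example}

One may ask whether the root $t_{st}$ can be eliminated from the condition for $\leqst$. This cannot be done by radicals, even when $\alpha_1$, $\alpha_2$, $\theta_1$ and $\theta_2$ are integers.

\begin{proposition}\label{prop:galois}
The smallest $\beta$ such that $G_{1,\beta,6}\leqst G_{0,1,2}$ is an algebraic number that is not expressible by radicals over $\mathbb Q$.
\end{proposition}
\begin{proof}
Here $A=1$. With $s=1+t_{st}$, the equation $\rho_1=\rho_2$ reads $s^6-1=3s^5(s-1)$. Dividing by $s^5(s-1)$, we see that $y=1/s$ is a root of
\[
P(Y)=Y^5+Y^4+Y^3+Y^2+Y-2.
\]
By Theorem~\ref{thm:main}, the smallest $\beta$ is
\[
\beta_0=\frac{(s-1)^2}{s^6-1}=\frac{y^4-y^5}{3}=\frac{2y^4+y^3+y^2+y-2}{3}.
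\]
The factorisations of $P$ into irreducible factors modulo $2$ and modulo $7$ are, respectively,
\[
Y(Y^4+Y^3+Y^2+Y+1)\qquad\text{and}\qquad(Y^2+2Y+3)(Y^3-Y^2+4).
\]
The first excludes a quadratic factor over $\mathbb Q$ and the second a linear one, so $P$ is irreducible. By Dedekind's theorem, the degrees in a squarefree factorisation modulo a prime form the cycle type of an element of the Galois group. So this group contains an element of type $(2,3)$, whose cube is a transposition. Being transitive of prime degree $5$, it is the full symmetric group, and $y$ is not expressible by radicals. Finally, $\beta_0$ is a rational polynomial of degree $4$ in $y$, so $\beta_0\notin\mathbb Q$. As $[\mathbb Q(y):\mathbb Q]=5$ is prime, $\mathbb Q(\beta_0)=\mathbb Q(y)$, and the result follows.
\end{proof}

\subsection{Stochastic comparisons with the baseline}

The baseline belongs to the model, so its comparisons with $G=G_{\alpha,\beta,\theta}$ are a particular case of Theorem~\ref{thm:main}.

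\begin{corollary}\label{cor:baseline}
Let $m=\beta\theta\alpha^{\theta-1}$ and $n=2m-(\theta-1)/\alpha$, with the limit values given above if $\alpha=0$.
\begin{enumerate}
\item $G\leqst F\iff G\leqhr F\iff\theta\geq1$ and $m\geq1$.
\item $G\leqrh F\iff G\leqlr F\iff\theta\geq1$ and $n\geq2$.
\item $F\leqst G\iff F\leqhr G\iff\theta\leq1$ and $m\leq1$.
\item $F\leqrh G\iff F\leqlr G\iff\theta\leq1$ and $n\leq2$.
\end{enumerate}
\end{corollary}
\begin{proof}
We have $F=G_{1,1,1}$, for which the two limits at the origin are $1$ and $2$. The conditions on $\theta$ are necessary by part 1 of Theorem~\ref{thm:main}. When they hold, $A=-|\theta-1|\leq0$ and $B=-|\tau|\leq0$, and part 3 applies.
\end{proof}

In particular, the assumptions under which Theorem~4.7 of \cite{AHO2025} gives the usual stochastic order already give the hazard rate order, and their non-strict versions are necessary.

\subsection{Preservation of monotone hazard rates}

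We say that $(\alpha,\beta,\theta)$ \emph{preserves} a class if $G_{\alpha,\beta,\theta}$ belongs to it whenever the baseline does. The reduction at the start of the next proof is the standard one for distortions \citep{NASS2014}.

\begin{theorem}\label{thm:IHR}
Let $\theta\neq1$ and $D=\beta\theta\alpha^\theta-\alpha-\theta+1$.
\begin{enumerate}
\item The class $\IHR$ is preserved if and only if $D\leq0$ and either $\theta>1$, $\alpha\geq1$, or $\theta<1$, $\beta\alpha^\theta\leq1$.
\item The class $\DHR$ is preserved if and only if $D\geq0$ and either $\theta>1$, $\alpha\leq1$, or $\theta<1$, $\beta\alpha^\theta\geq1$.
\end{enumerate}
For $\theta=1$, these classes are preserved if and only if $\beta\leq1$ and $\beta\geq1$, respectively.
\end{theorem}
\begin{proof}
We have $h_G=h_F\cdot T(\Lambda_F)$, where $T(t)=(1+t)h(t)$. So $\IHR$ ($\DHR$) is preserved if $T$ is increasing (decreasing), and the exponential baseline shows that this is also necessary. Write $r=\theta/h=s+\kappa s^{1-\theta}$, with $s=t+\alpha$. Then $-T'$ has the sign of
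\[
E(t)=(1+t)r'(t)-r(t)=1-\alpha-\kappa s^{-\theta}(\theta t+\alpha+\theta-1).
\]
If $\theta=1$, then $E=1-1/\beta$. Let $\theta\neq1$. Since $E'(t)=\kappa\theta(\theta-1)(1+t)s^{-\theta-1}$, the function $E$ is monotone, so it is nonpositive (nonnegative) if and only if both its limits are. If $\alpha>0$, then $E(0)=D/(\beta\alpha^\theta)$. If $\alpha=0$, then $E(0+)$ is infinite, with the sign of $1-\theta=D$. For $\theta>1$ we have $E(+\infty)=1-\alpha$. For $\theta<1$, either $\beta\alpha^\theta=1$ and $E$ is constant, or $E(+\infty)$ is infinite, with the sign of $\beta\alpha^\theta-1$. The stated conditions follow.
\end{proof}

This completes Theorem~4.5 of \cite{AHO2025}, which gives sufficient conditions based on the same number $D$. For instance, $\IHR$ is preserved whenever $\theta<1<\alpha$ and $\beta\alpha^\theta\leq1$, and $\DHR$ whenever $\alpha,\theta<1$ and $\beta\alpha^\theta\geq1$. Neither case is covered there.

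\section{The enlarged log-logistic family}
\label{sec:ELL}

We now translate Theorem~\ref{thm:main} to the ELL distributions. The symbols $\varphi_i$, $\rho_i$, $m_i$, $\tau_i$ and $A$ keep their meaning as functions of $(\alpha_i,\beta_i,\theta_i)$. With $d_i=\beta_i\theta_i\alpha_i^{\theta_i}$ and $u_i(x)=(x/\beta_i+\alpha_i^{\theta_i})^{1/\theta_i}$, the hazard rate and Glaser's function of $K_i$ are
\[
h_{K_i}(x)=\frac{u_i(x)}{(\theta_ix+d_i)(u_i(x)+1-\alpha_i)},\qquad
\eta_{K_i}(x)=2h_{K_i}(x)+\frac{\theta_i-1}{\theta_ix+d_i}.
\]
Define
\[
n_i^*=\eta_{K_i}(0+)=\frac{2\alpha_i+\theta_i-1}{d_i},\qquad
A_K=d_2(\theta_1-1)-d_1(\theta_2-1),\qquad B_K=d_2\tau_1-d_1\tau_2.
\]
When $\alpha_i=0$, the limit $n_i^*$ is $-\infty$, $2/\beta_i$ or $+\infty$, according as $\theta_i<1$, $\theta_i=1$ or $\theta_i>1$. One condition is shared by the hazard rate and likelihood ratio orders:
\begin{equation}\label{eq:E}
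\theta_1=\theta_2>1\qquad\text{and}\qquad(1-\alpha_1)\beta_1^{1/\theta_1}\leq(1-\alpha_2)\beta_2^{1/\theta_2}.
\end{equation}

\begin{theorem}\label{thm:ELL}
Assume that $\theta_1\leq\theta_2$ and $\alpha_1+\alpha_2>0$. Each relation below holds if and only if one of the three conditions listed under it is satisfied.
\begin{enumerate}
\item $K_1\leqst K_2$:
\begin{enumerate}
\item $A\geq0$ and $m_1\leq m_2$;
\item $A<0$, $\theta_1<\theta_2$, and $\varphi_1\leq\varphi_2$ at the unique positive zero of $\rho_1-\rho_2$;
\item $A<0$, $\theta_1=\theta_2$ and $\beta_1\leq\beta_2$.
\end{enumerate}
\item $K_1\leqhr K_2$:
\begin{enumerate}
\item $A_K\leq0$ and $m_1\leq m_2$;
\item $A_K>0$, $\theta_1<\theta_2$, and $h_{K_1}\geq h_{K_2}$ at the point $A_K/(\theta_2-\theta_1)$;
\item $A_K>0$ and \eqref{eq:E} holds.
\end{enumerate}
\item $K_1\leqrh K_2$:
\begin{enumerate}
\item $B_K\leq0$ and $n_1^*\geq n_2^*$;
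\item $B_K>0$, $\theta_1<\theta_2$, and $\rh_{K_1}\leq\rh_{K_2}$ at the point $t_{rh}$ of Lemma~\ref{lem:points}, computed for the dual parameters \eqref{eq:dual};
\item $B_K>0$, $\theta_1=\theta_2$ and $\beta_1\leq\beta_2$.
\end{enumerate}
\item $K_1\leqlr K_2$:
\begin{enumerate}
\item $B_K\leq0$ and $n_1^*\geq n_2^*$;
\item $B_K>0$, $\theta_1<\theta_2$, and $\eta_{K_1}\geq\eta_{K_2}$ at the point $B_K/(\theta_1\tau_2-\theta_2\tau_1)$;
\item $B_K>0$ and \eqref{eq:E} holds.
\end{enumerate}
\end{enumerate}
As for the remaining parameters, none of the four relations holds if $\theta_1>\theta_2$, and if $\alpha_1=\alpha_2=0$ each of them holds if and only if $\theta_1=\theta_2$ and $\beta_1\leq\beta_2$.
\end{theorem}
\begin{proof}
The relation $K_1\leqst K_2$ means that $\varphi_1^{-1}\geq\varphi_2^{-1}$, that is, $\varphi_1\leq\varphi_2$, or $H_2\leqst H_1$. So part 1 is Theorem~\ref{thm:main} with the indices exchanged, which changes $A$ into $-A$.

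For the other assertions, by Proposition~\ref{prop:dual} we may apply Theorem~\ref{thm:main} to the dual parameters. Marking with a star the quantities computed from them, we find
\[
\alpha_i^*=\frac{d_i}{\theta_i},\qquad \theta_i^*-1=-\frac{\theta_i-1}{\theta_i},\qquad \tau_i^*=-\frac{\tau_i}{\theta_i},\qquad
m_i^*=\frac1{m_i},\qquad \kappa_i^*=(1-\alpha_i)\beta_i^{1/\theta_i},
\]
and $n_i^*$ is as defined above. Consequently,
\[
A^*=\frac{A_K}{\theta_1\theta_2},\qquad B^*=\frac{B_K}{\theta_1\theta_2},\qquad
\theta_1^*-\theta_2^*=\frac{\theta_2-\theta_1}{\theta_1\theta_2},\qquad
\tau_1^*-\tau_2^*=\frac{\theta_1\tau_2-\theta_2\tau_1}{\theta_1\theta_2},
\]
so the points in 2(b) and 4(b) are $t_{hr}^*$ and $t_{lr}^*$. Moreover, $\alpha_i^*=0$ if and only if $\alpha_i=0$, and for $\theta_1=\theta_2$ we have $\beta_1^*\geq\beta_2^*$ if and only if $\beta_1\leq\beta_2$. Substitution in Theorem~\ref{thm:main} gives the result.
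\end{proof}

The conditions are particularly simple when $\theta_1$ and $\theta_2$ lie on opposite sides of $1$.

\begin{corollary}\label{cor:sides}
Let $\theta_1\leq1\leq\theta_2$ and $\alpha_1+\alpha_2>0$. Then
\[
K_1\leqst K_2\iff K_1\leqhr K_2\iff m_1\leq m_2,
\]
\[
K_1\leqrh K_2\iff K_1\leqlr K_2\iff n_1^*\geq n_2^*.
\]
\end{corollary}
\begin{proof}
In this case $A\geq0$, $A_K\leq0$ and $B_K\leq0$.
\end{proof}

\begin{example}
For $K_1=K_{4,4,1/2}$ and $K_2=K_{2,1/4,2}$ we have $m_1=m_2=1$, so $K_1\leqhr K_2$. All three conditions in \eqref{eq:old2} fail, as they read $4\leq2$, $-1\geq0$ and $3/8\leq-1/2$. Since $n_1^*=15/8<5/2=n_2^*$, neither $K_1\leqrh K_2$ nor $K_1\leqlr K_2$ holds.
\end{example}

We turn to the orders defined through $K_2^{-1}\circ K_1$. They are governed by the ratio of the quantile densities, a tool studied in general by \cite{ABM2026}. That the conditions in part 1 below imply $K_1\leqc K_2$ is Theorem~5.11 of \cite{AHO2025}.

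\begin{theorem}\label{thm:transform}\
\begin{enumerate}
\item $K_1\leqc K_2\iff K_1\leq_\star K_2\iff\theta_1\leq\theta_2$ and $A\geq0$.
\item If $\theta_1<\theta_2$ and $A<0$, then $K_1\leq_{disp}K_2$ if and only if $\varphi_1'\leq\varphi_2'$ at the point $A/(\theta_1-\theta_2)$. In all other cases, $K_1\leq_{disp}K_2$ if and only if $K_1\leqst K_2$.
\end{enumerate}
\end{theorem}
\begin{proof}
We have $\psi=K_2^{-1}\circ K_1=\varphi_2\circ\varphi_1^{-1}$, so $\psi'\circ\varphi_1=\varphi_2'/\varphi_1'$. By \eqref{eq:linear},
\begin{equation}\label{eq:psi}
(\varphi_2'/\varphi_1')'(t)\eqs(\theta_2-\theta_1)t+A.
\end{equation}
Hence $\psi$ is convex if and only if $\theta_1\leq\theta_2$ and $A\geq0$, and concave if and only if both inequalities are reversed. As $\psi(0+)=0$, convexity implies the star order. Conversely, the star order means that $\varphi_2/\varphi_1$ is increasing, that is, $\rho_1\leq\rho_2$. Since $t\rho_i\to\theta_i$ at infinity, this gives $\theta_1\leq\theta_2$. If $A$ were negative, then $M'>0$ near the origin, and $M(0+)=0$ would give $\rho_1>\rho_2$ there. This proves part 1.

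The dispersive order means that $\varphi_1'\leq\varphi_2'$, so it implies $K_1\leqst K_2$. If $\theta_1<\theta_2$ and $A<0$, then by \eqref{eq:psi} the ratio $\varphi_2'/\varphi_1'$ attains its minimum at $A/(\theta_1-\theta_2)$. In the other cases, assume that $K_1\leqst K_2$ and use Theorem~\ref{thm:ELL}. Under 1(a) the ratio increases from $m_2/m_1\geq1$. Under 1(c) it decreases to $\beta_2/\beta_1\geq1$. If $\alpha_1=\alpha_2=0$, it is constant and equal to $\beta_2/\beta_1\geq1$. So $\varphi_1'\leq\varphi_2'$ in each case.
\end{proof}

Finally, the duality \eqref{eq:dual} gives the exact range of a comparison across the two families. Theorem~5.14 of \cite{AHO2025} proves the first relation below for $\theta_1,\theta_2\geq1$, and the second for $\theta_1,\theta_2\leq1$.

\begin{corollary}
We have $G_1\leqc K_2$ for every baseline $F\in\IOR$ if and only if
\[
\theta_1\theta_2\geq1\qquad\text{and}\qquad d_1(\theta_2-1)+\alpha_2(\theta_1-1)\geq0.
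\]
We have $K_2\leqc G_1$ for every baseline $F\in\DOR$ if and only if both inequalities are reversed.
\end{corollary}
\begin{proof}
Note that $K_2^{-1}\circ G_1=\varphi_2\circ\varphi_1\circ\Lambda_F$. If the increasing function $\varphi_2\circ\varphi_1$ is convex (concave), this composition is convex (concave) for every $F\in\IOR$ ($F\in\DOR$). The baseline $F=\mathcal L$ gives the converse. By Proposition~\ref{prop:dual}, $\varphi_1$ is the inverse of $\varphi_{\alpha_1^*,\beta_1^*,\theta_1^*}$. So we may use \eqref{eq:psi} with the first set of parameters replaced by its dual. This shows that $\varphi_2\circ\varphi_1$ is convex if and only if $1/\theta_1\leq\theta_2$ and $(d_1/\theta_1)(\theta_2-1)-\alpha_2(1/\theta_1-1)\geq0$, and concave if and only if both inequalities are reversed. Multiplying by $\theta_1$ concludes the proof.
\end{proof}

\end{document}
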